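# Posterior tails and sharp growth conditions for discretized log Gaussian Cox processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Posterior expectations for discretized log Gaussian Cox processes are known to converge for functionals of order $\exp(b(\sup Y)^2)$, where $Y$ is the Gaussian field and $b$ is small. We determine the growth that can actually be allowed when $Y$ is continuous with a fixed homogeneous covariance. For arbitrary partitions and non-singular fields the square cannot be improved, and we find the best constant. For regular grids on a fully observed cube the square can be replaced by a third power with any constant, and by nothing larger that works for all fields. In the same setting, for a class of isotropic covariances that includes the Matérn family, doubly exponential growth is allowed up to a sharp threshold. The exact posterior of the peak intensity then has a Weibull-type tail whose logarithmic asymptotics do not depend on the data. For the exponential covariance on a square the Weibull shape is $1/3$, and the grids have the same threshold as the exact posterior.

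*Keywords:* Bayesian inference, discretization, large deviations, log Gaussian Cox process, posterior tail, uniform integrability.

## 1 Introduction

Given a Gaussian field $Y$, a log Gaussian Cox process (LGCP) is a Poisson process with intensity $Z=\exp(Y)$, see Møller, Syversveen and Waagepetersen (1998). Its posterior is usually computed after replacing $Y$ by a step function. Waagepetersen (2004) showed that the resulting expectations converge as the cells shrink, for functionals of order $\exp((\sup Y)^2/(2\psi^2))$ with $\psi^2$ larger than the variance of $Y$. Simpson et al. (2016) obtained rates in Hellinger distance. Such rates carry over to functionals with uniformly bounded second posterior moments (Stuart, 2010), but do not say which functionals these are.

Waagepetersen's condition reflects the prior, since his proof discards the factor $\exp(-\int Z)$ of the likelihood. We ask what the condition becomes when this factor is kept. The answer is not evident, because a narrow peak adds little to $\int Z$. It has three parts.

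* For arbitrary partitions, the variance is replaced by a kriging variance with non-negative weights. For non-singular fields the square must stay (Theorem 1).
* For regular grids on a fully observed cube, growth like $\exp(b(\sup Y)^3)$ is allowed for every $b$ and every continuous homogeneous field. The third power is optimal over this class (Theorem 2).
* If, in addition, the field is isotropic with a spectral density, and its variogram is concave in $r^2$ and asymptotic to a multiple of $r^\beta$ at zero, then $\exp(b(\sup Z)^{\beta/(\beta+d)})$ is allowed up to a sharp value of $b$ (Theorem 3). We prove that this is also the threshold for the exact posterior when $\beta=2$, and when $\beta=1$ and $d\le2$. For other $(\beta,d)$ the equality of the two thresholds is left open.

The closest tail results known to us come from other areas. Brownian motion weighted by $\exp(-\int Z)$ can be treated explicitly with Bessel functions (Matsumoto and Yor, 2005), which corresponds to $\beta=d=1$. Moinat and Weber (2020) prove lighter than Gaussian tails for reaction diffusion equations with polynomial damping, and point out that their method does not give this gain for exponential damping. Liu and Xu (2014) study large values of $\int Z$ under the prior.

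Two of our tools are borrowed. Lemma 1 adapts the isoperimetric proof of Gaussian large deviations (Ledoux, 1996). Duality between minimum norm and minimum energy problems was used for excursion sets by Adler, Moldavskaya and Samorodnitsky (2014).

## 2 Posterior tails for discretized LGCPs

Let $S\subset\mathbb R^d$ be compact and let $W\subseteq S$ be a Borel set with $|W|>0$. Let $Y=m+\delta$, where $m$ is continuous and $\delta$ is a centred, almost surely continuous Gaussian field with covariance $c(s-t)$ and variance $\sigma^2>0$. We fix a pattern $x\subset W$ with $n\ge0$ points. Its likelihood is
$$p(x|y)=\exp\Big(|W|-\int_W e^{y(s)}\mathrm ds\Big)\prod_{\xi\in x}e^{y(\xi)} .$$

A partition $D$ consists of finitely many Borel cells, each containing an index point. On each cell, $y^D$ equals the value of $y$ at the index point. We write $D=0$ for the exact model, with $y^0=y$. The posterior $\mathbb P_D$, with expectation $\mathbb E_D$, has density proportional to $p(x|Y^D)$ with respect to the law of $Y$. A sequence $(D^k)$ is *fine* if its largest cell diameter tends to zero. For $S=W=[0,1]^d$, the *regular grid* $G^k$ consists of $k^d$ equal cubes indexed by their centres.

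An *envelope* is a continuous non-decreasing function $\phi:\mathbb R\to[0,\infty)$. It is *admissible* for $(D^k)$ if
$$\mathbb E_0|h(Y)|<\infty\quad\text{and}\quad \mathbb E_{D^k}h(Y^{D^k})\to\mathbb E_0h(Y)\tag{1}$$
for every measurable functional $h$ such that $|h(y)|\le \mathrm{const}\cdot\exp\phi(\sup_S y)$ and $h(Y^{D^k})\to h(Y)$ almost surely. Waagepetersen's theorem gives admissibility of $u_+^2/(2\psi^2)$ for $\psi^2>\sigma^2$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\delta$, with norm $\|\cdot\|$. We use the following standard facts (van der Vaart and van Zanten, 2008).

* **(G1)** The unit ball of $\mathcal H$ is compact in $C(S)$. For a finite signed measure $\lambda$, the maximum of $\int f\,\mathrm d\lambda$ over this ball is the standard deviation of $\int\delta\,\mathrm d\lambda$. Under the constraint $f(s)=0$ it is the conditional standard deviation given $\delta(s)$. In particular $\|f\|_\infty\le\sigma\|f\|$.
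* **(G2)** $P(\|\delta-f\|_\infty\le\epsilon)\ge e^{-\|f\|^2/2}P(\|\delta\|_\infty\le\epsilon)>0$ for $f\in\mathcal H$ and $\epsilon>0$.
* **(G3)** (Borell's inequality.) The variable $R=\min\{\|f\|:\|\delta-f\|_\infty\le\epsilon\}$ satisfies $P(R\le t)\ge\Phi(t+\Phi^{-1}(P(\|\delta\|_\infty\le\epsilon)))$ for $t\ge0$, where $\Phi$ is the standard normal distribution function.

For $f\in\mathcal H$ and non-empty compact $A\subseteq S$, define
$$J_D(f)=\tfrac12\|f\|^2+\int_W e^{(m+f)^D},\qquad I_D(u,A)=\inf\Big\{J_D(f):\sup_A(m+f)^D\ge u\Big\},$$
and put $I_D(u)=I_D(u,S)$. The letter $C$ denotes positive constants that may change from line to line.

**Lemma 1.** *For each $\epsilon>0$ there is a $C$, independent of $D$, $A$ and $u$, such that*
$$C^{-1}\exp\big(-e^{\epsilon}I_D(u+\epsilon,A)\big)\le\mathbb P_D\Big(\sup_AY^D\ge u\Big)\le C\exp\big(-e^{-\epsilon}I_D(u-\epsilon,A)\big).$$

*Proof.* We have
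$$\exp\big(-|W|e^{\|Y\|_\infty}-n\|Y\|_\infty\big)\le p(x|Y^D)\le\exp\big(|W|+n\|Y\|_\infty\big).\tag{2}$$
Hence $\mathbb Ep(x|Y^D)$ is bounded away from zero and infinity, uniformly in $D$.

Let $f$ attain the minimum $R$ in (G3). If $\sup_AY^D\ge u$, then $J_D(f)\ge I_D(u-\epsilon,A)$. Therefore $\int_We^{Y^D}\ge e^{-\epsilon}(I_D(u-\epsilon,A)-R^2/2)$, and
$$p(x|Y^D)\le C\exp\big(n\sigma R+e^{-\epsilon}R^2/2\big)\exp\big(-e^{-\epsilon}I_D(u-\epsilon,A)\big).$$
The first exponential is integrable by (G3), which gives the upper bound.

Now let $f\in\mathcal H$ satisfy $\sup_A(m+f)^D\ge u+\epsilon$. On the event $\|\delta-f\|_\infty\le\epsilon$ we have $\sup_AY^D\ge u$ and
$$p(x|Y^D)\ge C^{-1}\exp\Big(-n\sigma\|f\|-e^\epsilon\int_We^{(m+f)^D}\Big).$$
The lower bound follows from (G2) and $n\sigma\|f\|\le C+(e^\epsilon-1)\|f\|^2/2$. $\square$

In particular, for every envelope $\phi$ and every $u$,
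$$\mathbb E_D\exp\phi\Big(\sup_AY^D\Big)\ge C^{-1}\exp\big(\phi(u)-e^\epsilon I_D(u+\epsilon,A)\big).\tag{3}$$

**Lemma 2.** *Let $(D^k)$ be fine. If there are $\epsilon>0$, $u_0$ and $k_0$ such that $I_{D^k}(u-\epsilon)\ge e^{2\epsilon}\phi(u)$ for $u\ge u_0$ and $k\ge k_0$, then the envelope $\phi$ is admissible.*

*Proof.* For bounded $h$, (1) follows from (2) and dominated convergence, as in Waagepetersen (2004). So let $\phi$ be unbounded. For large $t$, apply Lemma 1 at the smallest $u$ with $\phi(u)=\log t$. This gives
$$\mathbb P_{D^k}\big(\exp\phi(\sup Y^{D^k})\ge t\big)\le Ct^{-e^\epsilon},\qquad k\ge k_0.$$
Thus the posterior laws of $h(Y^{D^k})$ are uniformly integrable. Fatou's lemma gives $\mathbb E_0|h(Y)|<\infty$, and truncation of $h$ gives the convergence. $\square$

## 3 Convergence of posteriors for general homogeneous fields

Define
$$\psi_*^2=\max_{s\in S}\ \inf_{\lambda\ge0}\ \mathrm{Var}\Big(\delta(s)-\int_W\lambda(t)\delta(t)\mathrm dt\Big),$$
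where $\lambda$ runs through the bounded non-negative Borel functions. Clearly $\psi_*\le\sigma$. If $W=S$ is the closure of its interior, local averages show that $\psi_*=0$. We read $1/0$ as $\infty$.

**Theorem 1.** *Let $\phi$ be an envelope and put $L=\limsup_{u\to\infty}\phi(u)/u^2$.*

*(a) If $L<1/(2\psi_*^2)$, then $\phi$ is admissible for every fine sequence.*

*(b) If $L>1/(2\psi_*^2)$, then $\mathbb E_0\exp\phi(\sup Y)=\infty$.*

*(c) Suppose that $L=\infty$ and that the finite-dimensional distributions of $\delta$ are non-singular. Then any fine sequence can be modified, by splitting one cell of each partition, so that $\mathbb E_{D^k}\exp\phi(\sup Y^{D^k})\to\infty$.*

*Proof.* (a) Choose $\psi>\psi_*$ with $L<1/(2\psi^2)$. By compactness there is a $\Lambda$ such that each $s$ has a weight $0\le\lambda\le\Lambda$ for which $\delta(s)-\int_W\lambda\delta$ has standard deviation at most $(\psi_*+\psi)/2$. By uniform mean square continuity, there is a $k_0$ such that $\delta(s)-\int_W\lambda\delta^{D^k}$ has standard deviation at most $\psi$ for all $s$ and $k\ge k_0$. For such $D=D^k$, (G1) and Jensen's inequality give
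$$f(s)\le\psi\|f\|+\Lambda\int_W\log\big(1+e^{f^D}\big)\le\psi\sqrt{2J_D(f)}+C\log\big(2+J_D(f)\big).$$
Hence $\liminf_{u\to\infty}\inf_{k\ge k_0}I_{D^k}(u)/u^2\ge1/(2\psi^2)$, and Lemma 2 applies.

(b) Here $\psi_*>0$. Let $s$ attain the maximum defining $\psi_*$. Let $\zeta$ be the residual when $\delta(s)$ is projected in $L^2$ on the closed convex cone generated by the variables $\int_W\lambda\delta$. The function $g(t)=\mathbb E\zeta\delta(t)$ satisfies $g(s)=\|g\|^2=\psi_*^2$, and $g\le0$ almost everywhere on $W$. Taking $f=(u-m(s))g/\psi_*^2$ gives $I_0(u)\le(u-m(s))^2/(2\psi_*^2)+C$ for large $u$. Apply (3) with small $\epsilon$.

(c) Choose $s_k\in S$ that is not an index point of the $k$th partition. By non-singularity, some $g_k\in\mathcal H$ equals one at $s_k$ and vanishes at all index points. From the cell containing $s_k$, split off its intersection with a small ball around $s_k$, and index the new cell by $s_k$. If this cell has volume $v_k$, the new partition satisfies
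$$I_{D^k}(u+1)\le\tfrac12(u+1-m(s_k))^2\|g_k\|^2+C+v_ke^{u+1}.$$
Choose $u_k$ such that $\phi(u_k)$ exceeds $e$ times the first term by at least $k$. Then choose the ball so that $v_k\le e^{-u_k}$, and apply (3) with $\epsilon=1$. $\square$

**Theorem 2.** *Let $S=W=[0,1]^d$ and let $\phi$ be an envelope.*

*(a) If $\phi(u)=O(u^3)$ as $u\to\infty$, then $\phi$ is admissible for the regular grids, for every continuous homogeneous $\delta$.*

*(b) Otherwise there is a continuous homogeneous $\delta$ such that $\mathbb E_0\exp\phi(Y(s))=\infty$ for all $s$, $m$ and $x$.*

*Proof.* (a) Let $\varrho(s,t)$ be the standard deviation of $\delta(s)-\delta(t)$, and let $N(\epsilon)$ be the number of $\varrho$-balls of radius $\epsilon$ needed to cover $S$. For $\eta>0$, continuity allows us to divide $S$ into finitely many cubes on each of which $\mathbb E\sup\delta\le\eta$. By Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18), each cube is covered by $\exp(C\eta^2/\epsilon^2)$ balls, with $C$ universal. Hence
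$$\epsilon^2\log N(\epsilon)\to0\quad\text{as }\epsilon\to0.\tag{4}$$

Fix $k$ and a coordinate vector $e_i$. Consider the $\lceil k/2\rceil$ points $te_i$ with $t\in k^{-1}\mathbb Z\cap[0,1/2)$. At least $k/(2N(\epsilon))$ of them lie in one ball. Subtracting the smallest of the corresponding values of $t$, and using homogeneity, we obtain a set $A_i\subset k^{-1}\mathbb Z\cap[0,1/2)$ of at least this size with $\varrho(0,te_i)\le2\epsilon$ for $t\in A_i$.

For any index point $s$ of $G^k$, the signs can be chosen so that $s\pm A_1e_1\pm\dots\pm A_de_d$ consists of index points. These points are within $\varrho$-distance $2d\epsilon$ of $s$, and their cells have total volume at least $(2N(\epsilon))^{-d}$.

Fix $B>0$, and suppose that $m(s)+f(s)\ge u$ and $J_{G^k}(f)\le Bu^3$. Take $\epsilon=(32d^2Bu)^{-1/2}$, so that $2d\epsilon\|f\|\le u/2$. By (G1) and (4),
$$Bu^3\ge J_{G^k}(f)\ge(2N(\epsilon))^{-d}\exp\big(u/2-2\|m\|_\infty\big)=\exp\big(u/2-o(u)\big).$$
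This is impossible for large $u$. Thus $\inf_kI_{G^k}(u)/u^3\to\infty$, and Lemma 2 applies.

(b) Choose $u_i\ge i$ with $\phi(u_i)\ge i^5u_i^3$. Let $\zeta_i$ be independent continuous centred Gaussian fields with covariance $c_0(y)=\prod_l(1-|y_l|)_+$, and put
$$\delta(t)=\sum_{i\ge1}i^{-2}u_i^{-1/2}\zeta_i(e^{u_i}t).$$
A union bound over unit cubes gives $\mathbb E\sup_{t\in S}|\zeta_i(e^{u_i}t)|\le Cu_i^{1/2}$. The series therefore converges uniformly almost surely, and $\delta$ is continuous and homogeneous.

The function $g_i(t)=c_0(e^{u_i}(t-s))$ is the covariance of $\delta(t)$ with $i^2u_i^{1/2}\zeta_i(e^{u_i}s)$, so $\|g_i\|^2\le i^4u_i$. It takes values in $[0,1]$, and its support has volume at most $2^de^{-u_i}$. Taking $f=(u_i+1-m(s))g_i$ gives $I_0(u_i+1,\{s\})\le Ci^4u_i^3$. Apply (3) with $\epsilon=1$ and let $i\to\infty$. $\square$

## 4 Convergence of posteriors for isotropic fields

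From now on $S=W=[0,1]^d$, and we assume:

**(V)** $\delta$ is the restriction of an isotropic field on $\mathbb R^d$ with a spectral density. Its variogram $V(|s-t|)=\mathbb E(\delta(s)-\delta(t))^2$ is regularly varying at zero with index $\beta\in(0,2]$, and $v\mapsto V(\sqrt v)$ is concave.

Then $V$ is continuous, bounded and non-decreasing. The Matérn and powered exponential covariances satisfy (V); concavity holds because they are scale mixtures of Gaussian covariances. Define $r=r(z)$ and $T=T(z)$ by
$$zr^dV(r)=1,\qquad T=zr^d=1/V(r).$$
The function $T$ is regularly varying at infinity with index $\gamma=\beta/(\beta+d)$. If $V(r)\sim\kappa r^\beta$, then $T(z)\sim\kappa^{\gamma-1}z^\gamma$. A posterior peak of height $z$ will turn out to have width of order $r$ and cost of order $T$.

To define the constants, let $\lambda_j$ be Lebesgue measure on $K_j=[0,\infty)^j\times\mathbb R^{d-j}$, and let $\nu_\tau$ give mass $\tau^d$ to each point of $\tau\mathbb N_0^d$. For such a measure $\nu$, let $\mathcal P(\nu)$ be the set of probability measures $\mu$ with bounded support and bounded density, and put $\mathrm{Ent}_\nu(\mu)=-\int\log(\mathrm d\mu/\mathrm d\nu)\,\mathrm d\mu$. For a variogram $U$, put
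$$k_U(y,y')=\tfrac12\big(U(|y|)+U(|y'|)-U(|y-y'|)\big),\qquad Q_U(\mu)^2=\iint k_U\,\mathrm d\mu\,\mathrm d\mu .$$
Being a standard deviation, $Q_U$ is convex in $\mu$. We write $Q$ when $U(\ell)=\ell^\beta$, and $Q_r$ when $U(\ell)=V_r(\ell):=V(r\ell)/V(r)$. As $r\to0$, $V_r(\ell)\to\ell^\beta$ uniformly on bounded intervals. Hence $Q_r\to Q$ uniformly over probability measures on a fixed bounded set. Finally, define
$$\Gamma_\nu(a)=\sup_{\mu\in\mathcal P(\nu)}\big\{\mathrm{Ent}_\nu(\mu)-aQ(\mu)\big\},\qquad b(\nu)=\inf_{a>0}\big\{a^2/2+\exp\Gamma_\nu(a)\big\},$$
$$b_j=b(\lambda_j),\qquad b_*=\min\Big\{b_d,\ \inf_{\tau>0}b(\nu_\tau)\Big\}.$$

We use the Gibbs variational principle: if $\nu'$ is a non-zero restriction of $\nu$ to a bounded set and $F$ is bounded, then
$$\log\int e^F\mathrm d\nu'=\max_{\mu\in\mathcal P(\nu')}\Big\{\int F\,\mathrm d\mu+\mathrm{Ent}_\nu(\mu)\Big\}.\tag{5}$$
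Also, by Jensen's inequality, rounding $\mu\in\mathcal P(\lambda_d)$ down to $\tau\mathbb N_0^d$ gives a measure $\mu'$ with $\mathrm{Ent}_{\nu_\tau}(\mu')\ge\mathrm{Ent}_{\lambda_d}(\mu)$.

A measure on $K_j$ is called *symmetric* if it is invariant under the map $\iota$ that changes the signs of the last $d-j$ coordinates.

**Lemma 3.** *Let $\nu=\lambda_j$, or let $\nu=\nu_\tau$ and $j=d$. Assume $\beta<2$ or $j=d$. Let $U(\ell)=\ell^\beta$, or let $U=V_r$ with $r\le1$. Let $\mu\in\mathcal P(\nu)$ be symmetric, and supported in $|y|\le\sqrt d/r$ if $U=V_r$. Then:*

*(a) $\iint k_U\,\mathrm d\mu\,\mathrm d\mu'\ge0$ for every symmetric $\mu'\in\mathcal P(\nu)$;*

*(b) $\mu(|y|\ge\ell)\le CQ_U(\mu)/\sqrt{U(\ell)}$ for $\ell>0$, and $\mu(|y|\ge\ell)\le CQ_U(\mu)\ell^{-\beta/4}$ for $\ell\ge1$;*

*(c) $\mathrm{Ent}_\nu(\mu)\le C+C\log(1+Q_U(\mu))$, and the contribution of $\{|y|>R\}$ to $\mathrm{Ent}_\nu(\mu)$ is at most $(1+Q_U(\mu))\eta(R)$, where $\eta(R)\to0$ as $R\to\infty$.*

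*Neither $C$ nor $\eta$ depends on $r$ or $\mu$.*

*Proof.* For $y,y'\in K_j$ we have $|y-y'|^2+|y-\iota y'|^2\le2(|y|^2+|y'|^2)$. Since $U(\sqrt{\cdot})$ is concave and non-decreasing,
$$k_U(y,y')+k_U(y,\iota y')\ge U(|y|)+U(|y'|)-U\big(\sqrt{|y|^2+|y'|^2}\big).$$
By concavity, the right side is non-negative and non-decreasing in $|y|$ and $|y'|$. This proves (a).

If $\beta<2$, then $2V(\ell)-V(\sqrt2\ell)\ge V(\ell)/C$ for all $\ell$. For small $\ell$ this follows from regular variation. For larger $\ell$ it holds because the left side is non-decreasing and $V$ is bounded. The same bound holds for $U$, and integrating over $|y|,|y'|\ge\ell$ gives the first part of (b).

If $j=d$, then $k_U\ge0$. Divide $K_d$ into finitely many cones of angular diameter at most $\pi/3$. Within one cone $|y-y'|\le\max(|y|,|y'|)$, so $k_U\ge U(\ell)/2$ when $|y|,|y'|\ge\ell$. Summing over the cones and using the Cauchy–Schwarz inequality again gives the first part of (b).

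The second part of (b) follows from Potter's bound $V_r(\ell)\ge\ell^{\beta/2}/C$ for $1\le\ell\le\sqrt d/r$ (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6).

For (c), the density $\rho=\mathrm d\mu/\mathrm d\nu$ satisfies $-\rho\log\rho\le-\rho\log w+w$ with $w(y)=(1+|y|)^{-d-1}$. The function $w$ is $\nu$-integrable, and (b) bounds the integrals of $\log(1+|y|)$ as required. $\square$

**Lemma 4.** *The reproducing kernel Hilbert space of the field on $\mathbb R^d$ contains a function $g$ with $g(0)=0$ and $g(y)\ge|y|^2/2$ on $B=\{|y|\le\sqrt d\}$.*

*Proof.* Let $F$ be the spectral measure. The space contains the smooth even functions $\int\cos\langle\omega,y\rangle\chi(\omega)F(\mathrm d\omega)$, where $\chi$ is bounded with bounded support. Suppose a continuous linear functional $\Lambda$ on $C^2(B)$ annihilates them. The analytic function $\omega\mapsto\Lambda(\cos\langle\omega,\cdot\rangle)$ then vanishes on a set of positive volume, and hence everywhere. Expanding at zero shows that $\Lambda$ annihilates $1$ and $|y|^2$.

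By the Hahn–Banach theorem there are even elements $g_1,g_2$ arbitrarily close to $1$ and $|y|^2$ in $C^2(B)$. The function $g=g_2-g_1g_2(0)/g_1(0)$ and its gradient vanish at zero. For close enough approximations, its Hessian dominates the identity on $B$. $\square$

**Lemma 5.** *(a) As $z\to\infty$, $\inf_kI_{G^k}(\log z)\ge(b_*-o(1))T(z)$. If $z_i\to\infty$ and $d-j$ of the coordinates of $s_i\in S$ stay in a compact subset of $(0,1)$, then $\liminf_iI_0(\log z_i,\{s_i\})/T(z_i)\ge b_j$.*

*(b) If $s$ has exactly $j$ coordinates in $\{0,1\}$, and $\beta<2$ or $j=d$, then $b_j<\infty$ and $I_0(\log z,\{s\})\le(b_j+o(1))T(z)$. If $\tau>0$ and $r(z_k)=1/(k\tau)$, then $I_{G^k}(\log z_k)\le(b(\nu_\tau)+o(1))T(z_k)$.*

*Proof.* (a) Consider a sequence with $z\to\infty$, $m(s)+f(s)\ge\log z$ and $J_D(f)/T\to L<\infty$. For grids, $s$ is an index point. Passing to a subsequence, $\|f\|/\sqrt T\to a\ge0$. We use coordinates $s+ry$, permuting and reflecting the axes as needed.

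For $D=0$, the set $(S-s)/r$ eventually contains any given bounded part of $K_j$. For $\mu\in\mathcal P(\lambda_j)$, (5), (G1) and the continuity of $m$ give
$$\frac1T\int_Se^{(m+f)^D}\ge\exp\Big(\mathrm{Ent}(\mu)-\frac{\|f\|}{\sqrt T}Q_r(\mu)-o(1)\Big).\tag{6}$$
Hence $L\ge a^2/2+\exp\Gamma_{\lambda_j}(a)$. This excludes $a=0$, since $\Gamma_{\lambda_j}(0)=\infty$. So $L\ge b_j$.

For $D=G^k$, put $\tau'=1/(kr)$. The cell of $s$ alone gives $J_D(f)\ge(\tau')^dT$, so we may assume $\tau'\to\tau\in[0,\infty)$. The rescaled index points include $\tau'\mathbb N_0^d\cap[0,1/(2r))^d$. If $\tau>0$, apply (6) to the dilation of $\mu\in\mathcal P(\nu_\tau)$ by $\tau'/\tau$, which gives $L\ge b(\nu_\tau)$. If $\tau=0$, apply it to $\mu\in\mathcal P(\lambda_d)$ rounded down to $\tau'\mathbb N_0^d$, which gives $L\ge b_d$.

(b) In the exact case let $\nu=\lambda_j$. In the grid case let $\nu=\nu_\tau$ and $j=d$, and let $s$ be the index point nearest the origin. Fix $a>0$. Symmetrizing $\mu$ does not decrease its entropy or increase $Q(\mu)$. Hence $\Gamma_\nu(a)$ is finite by Lemma 3(c), and so is $b(\nu)$.

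Let $\nu'$ be the restriction of $\nu$ to $(S-s)/r$, and let $\omega$ be a bounded non-decreasing modulus of continuity of $m$. The variable
$$X_\mu=\sqrt T\int\big(\delta(s+ry)-\delta(s)\big)\mu(\mathrm dy)$$
has standard deviation $Q_r(\mu)$. Let $Q_r'(\mu)$ be its conditional standard deviation given $\delta(s)$.

By Fan (1953), minimum and supremum can be interchanged for a function that is convex and continuous on a compact convex set in one variable, and concave on a convex set in the other. Together with (5) and (G1), this gives
$$\min_{f(s)=0,\ \|f\|\le a\sqrt T}\ \log\int e^{(m+f)(s+ry)-m(s)}\nu'(\mathrm dy)\le\sup_\mu\Psi_r(\mu),\tag{7}$$
where
$$\Psi_r(\mu)=\mathrm{Ent}_\nu(\mu)-aQ'_r(\mu)+\int\omega(r|y|)\,\mathrm d\mu .$$
The functional $\Psi_r$ is concave and invariant under $\iota$. We may therefore take the supremum over symmetric $\mu\in\mathcal P(\nu)$ supported in $|y|\le\sqrt d/r$. We show that it is at most $\Gamma_\nu(a)+o(1)$.

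First, $Q_r^2=Q_r'^2+B_r^2$, where $B_r(\mu)=\frac{\sqrt T}{2\sigma}\int V(r|y|)\,\mathrm d\mu$. Lemma 3(b), and Lemma 4 with (G1), give respectively
$$\sqrt T\,\mu\big(V(r|y|)\ge v\big)\le CQ_r/\sqrt v,\qquad \sqrt T\,\mu(r|y|>t)\le2t^{-2}\|g\|Q'_r .$$
Integrate the first bound over $0<v\le V(t)$, and use the second where $r|y|>t$. This yields $B_r\le C\sqrt{V(t)}\,Q_r+Ct^{-2}Q_r'$. Fixing $t$ small, we obtain $Q_r\le CQ'_r$. By Lemma 3(c), there is then a $Q_0$, independent of $r$, such that $\Psi_r(\mu)\le\Gamma_\nu(a)$ whenever $Q_r(\mu)>Q_0$.

Suppose next that $Q_r(\mu)\le Q_0$, and fix a large $R$. Let $w=\mu(|y|\le R)$, so that $w\ge1-CQ_0R^{-\beta/4}$, and let $\mu_R$ be $\mu$ conditioned on $|y|\le R$. The $o(1)$ terms below are uniform in $\mu$ as $r\to0$.

By Lemma 3(a), $\mathrm{Cov}(X_\mu,X_{\mu_R})\ge wQ_r(\mu_R)^2$. Conditioning on $\delta(s)$ lowers this covariance by
$$B_r(\mu)B_r(\mu_R)\le Q_0\sqrt{V(r)}\,V_r(R)/(2\sigma)=o(1).$$
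The Cauchy–Schwarz inequality gives $Q_r'(\mu)Q_r(\mu_R)\ge wQ_r(\mu_R)^2-o(1)$, and hence $Q'_r(\mu)\ge wQ(\mu_R)-o(1)$. Splitting the entropy at $|y|=R$, we find
$$\Psi_r(\mu)\le w\Gamma_\nu(a)-w\log w+(1+Q_0)\eta(R)+(1-w)\sup\omega+o(1).$$
Letting $r\to0$ and then $R\to\infty$ proves the claimed bound on the supremum.

Finally, let $f_0$ attain the minimum in (7), and put $f=f_0+(\log z-m(s))\,c(\cdot-s)/\sigma^2$. Then $m(s)+f(s)=\log z$ and $\|f\|^2\le a^2T+O(\log^2z)$. For large $z$ we also have $f\le f_0+\log z-m(s)$. Therefore
$$J_D(f)\le\big(a^2/2+\exp\Gamma_\nu(a)+o(1)\big)T .$$
Take the infimum over $a$. $\square$

**Lemma 6.** *We have $b_*>0$, and $b_{j-1}\ge2^\gamma b_j$ for $1\le j\le d$. Moreover:*

* *if $\beta=2$, then $b_*=b_d=1+d/2$;*
* *if $\beta=1$ and $d\le2$, then $b_*=b_d$;*
* *if $\beta=1$ and $d=2$, then $4.68<b_2<6.75$.*

*Proof.* The uniform distribution on $[0,1)^d$ and its roundings have entropy at least zero and $Q\le\sqrt d$. So $\Gamma_\nu(a)\ge-a\sqrt d$ for $\nu=\lambda_d$ and all $\nu=\nu_\tau$, and $b_*>0$.

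Put $q=2d/\beta$. Dilating $\mu$ by $t$ adds $d\log t$ to its entropy and multiplies $Q$ by $t^{\beta/2}$. The best dilation has $aQ=q$. Hence $\exp\Gamma_{\lambda_j}(a)=A_ja^{-q}$ and
$$b_j=\Big(\frac12+\frac1q\Big)(qA_j)^\gamma,\qquad A_j=(q/e)^q\sup_{\mu\in\mathcal P(\lambda_j)}e^{\mathrm{Ent}(\mu)}Q(\mu)^{-q}.\tag{8}$$
Averaging $\mu$ with its mirror image in the $j$th coordinate adds $\log2$ to the entropy and does not increase $Q$. So $A_{j-1}\ge2A_j$.

Dilation also gives $\Gamma_{\nu_\tau}(a)=d\log\tau+\Gamma_{\nu_1}(a\tau^{\beta/2})$, and the same identity with $\lambda_d$ on both sides. To prove $b_*=b_d$, it is therefore enough to show
$$\Gamma_{\nu_1}(a)\ge\Gamma_{\lambda_d}(a)\quad\text{for all }a>0.\tag{9}$$

The kernel of $Q$ is $\langle y,y'\rangle$ if $\beta=2$, and $\min(y,y')$ if $\beta=d=1$. In both cases rounding down does not increase $Q$, so (9) holds. If $\beta=2$, then $Q(\mu)$ is the length of the mean of $\mu$. The supremum in (8) for $j=d$ is then approached by truncations of independent exponential coordinates with equal means. This gives $A_d=d^{d/2}$ and $b_d=1+d/2$.

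It remains to treat $\beta=1$ and $d=2$, where $q=4$. Let $\xi,\xi'$ be independent with law $\mu\in\mathcal P(\lambda_2)$ and polar angles $\theta,\theta'$, and put
$$L=\mathbb E\min(|\xi|,|\xi'|)=\int_0^\infty\mu(|y|>\ell)^2\mathrm d\ell .$$
The kernel at $(\xi,\xi')$ lies between $\min(|\xi|,|\xi'|)(1-|\theta-\theta'|/2)$ and $\min(|\xi|,|\xi'|)$. Given $|\xi|,|\xi'|>\ell$, the angles are independent and identically distributed in $[0,\pi/2]$, so their mean distance is at most $\pi/4$. Thus
$$(1-\pi/8)L\le Q^2\le L.$$

For $F(\ell)=4\log(1+\ell/L)$, the Cauchy–Schwarz inequality gives $\mathbb EF(|\xi|)=\int F'(\ell)\mu(|y|>\ell)\,\mathrm d\ell\le4$. Also $\int_{K_2}e^{-F(|y|)}\mathrm dy=\pi L^2/12$. By (5),
$$e^{\mathrm{Ent}(\mu)}\le e^4\pi L^2/12\le0.71\,e^4Q(\mu)^4 .\tag{10}$$
With (8) this gives $b_2<6.75$. The density $(4/\pi)(1+|y|)^{-3}$ has $L=7/3$ and entropy $9/2+\log(\pi/4)$. Its truncations give $b_2>4.68$.

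To prove (9), we may dilate $\mu$ so that $aQ(\mu)=4$. If $\mathrm{Ent}(\mu)\le4$, the point mass at zero does at least as well as $\mu$. Otherwise (10) gives $Q(\mu)>1$. Write $\xi=N+U$ with $N\in\mathbb N_0^2$ and $U\in[0,1)^2$, similarly $\xi'=N'+U'$, and let $\mu'$ be the law of $N$. The entropy gain
$$\Delta=\mathrm{Ent}_{\nu_1}(\mu')-\mathrm{Ent}_{\lambda_2}(\mu)$$
is the mean Kullback–Leibler divergence of the law of $U$ given $N$ from the uniform law. Put $v=N/|N|$, with $v=(1,0)$ if $N=0$. Since $|\xi|\ge|N|+\langle v,U\rangle$,
$$2\big(Q(\mu')^2-Q(\mu)^2\big)\le-2\mathbb E\langle v,U\rangle+\mathbb E|U-U'|.$$

A change of law with divergence $\Delta$ moves the mean of a sub-Gaussian variable with variance factor $\varsigma^2$ by at most $\sqrt{2\varsigma^2\Delta}$ (Boucheron, Lugosi and Massart, 2013, Lemma 4.18). Let $o=(1/2,1/2)$. Under the uniform law, $\langle v,U\rangle$ has mean at least $1/2$ and variance factor $1/12$. Likewise $|U-o|^2$ has mean $1/6$ and, by Hoeffding's lemma, variance factor $1/32$. Conditioning on $N$ and using Jensen's inequality, we get
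$$\mathbb E\langle v,U\rangle\ge\tfrac12-\sqrt{\Delta/6},$$
$$\mathbb E|U-U'|\le\big(2\mathbb E|U-o|^2\big)^{1/2}\le\big(\tfrac13+\tfrac12\sqrt\Delta\big)^{1/2}\le\tfrac1{\sqrt3}+\tfrac{\sqrt3}4\sqrt\Delta .$$
Hence $2(Q(\mu')^2-Q(\mu)^2)\le-0.42+1.25\sqrt\Delta\le\Delta$. Since $a=4/Q(\mu)$ and $Q(\mu)>1$,
$$aQ(\mu')-aQ(\mu)\le\frac{2\big(Q(\mu')^2-Q(\mu)^2\big)}{Q(\mu)^2}\le\Delta .$$
So $\mu'$ does at least as well as $\mu$, which proves (9). $\square$

**Theorem 3.** *Let $S=W=[0,1]^d$, assume (V), and put $Z=\exp(Y)$.*

*(a) As $z\to\infty$,*
$$-\log\mathbb P_0(\sup Z\ge z)\sim b_dT(z).$$
*If $s$ has exactly $j$ coordinates in $\{0,1\}$, and $\beta<2$ or $j=d$, then*
$$-\log\mathbb P_0(Z(s)\ge z)\sim b_jT(z).$$
*If $A\subset S$ is compact and contains no corner of $S$, then $\mathbb P_0(\sup_AZ\ge z\mid\sup Z\ge z)\to0$.*

*(b) The envelope $\phi(u)=bT(e^u)$ is admissible for the regular grids if $0<b<b_*$. If $b>b_*$, the expectations $\mathbb E_{G^k}\exp\phi(\sup Y^{G^k})$ are finite but tend to infinity.*

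*(c) If $\beta=2$, or if $\beta=1$ and $d\le2$, the threshold $b_*$ equals the constant $b_d$ of the exact posterior.*

*Proof.* By regular variation, $T(ze^{\pm\epsilon})/T(z)\to e^{\pm\gamma\epsilon}$. The two asymptotic relations in (a) therefore follow from Lemmas 1 and 5 on letting $\epsilon\to0$. For the supremum, use Lemma 5(a) with $j=d$ and Lemma 5(b) at a corner.

Every sequence in $A$ has a subsequence along which one coordinate stays in a compact subset of $(0,1)$. Hence $\liminf I_0(\log z,A)/T(z)\ge b_{d-1}>b_d$, and Lemma 1 gives the last claim of (a).

Admissibility for $b<b_*$ follows from Lemmas 2 and 5(a). Each grid expectation is finite by Lemma 1, since $I_{G^k}(\log z)\ge z/k^d$ and $T(z)=o(z)$.

Let $b>b_*$. If $b>b(\nu_\tau)$ for some $\tau>0$, apply (3) with small $\epsilon$ and $u=\log z_k-\epsilon$, where $z_k$ is as in Lemma 5(b). Otherwise $b>b_d$. The exact expectation is then infinite by (a), and Fatou's lemma gives the divergence.

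Part (c) is contained in Lemma 6. $\square$

**Remark 1.** *The constants in Theorem 3 depend on neither $x$ nor $m$. On a fixed grid, $-\log\mathbb P_{G^k}(\sup Z^{G^k}\ge z)\sim z/k^d$, as Lemma 1 shows on taking $f$ equal to zero at all index points but one. The Weibull-type tail of the exact posterior is thus lighter than the lognormal tail of the prior, and heavier than the exponential tail of every grid posterior.*

**Remark 2.** *At interior points the gain from smoothness saturates. Assume (V), let the spectral measure have finite fourth moments, and let $s\in(0,1)^d$. Then $-\log\mathbb P_0(Z(s)\ge z)$ is of exact order $z^{4/(d+4)}$. To see this, put $t=z^{-1/(d+4)}$. The average of $\delta-\delta(s)$ over the ball of radius $t$ around $s$ has standard deviation $O(t^2)$. So if $m(s)+f(s)\ge\log z$, then either $\|f\|\ge t^{-2}$, or Jensen's inequality gives $\int_S e^{m+f}\ge zt^d/C=t^{-4}/C$. Conversely, with $g$ from Lemma 4, the function $f=(\log z-m(s))c(\cdot-s)/\sigma^2-t^{-2}g(\cdot-s)$ has $J_0(f)\le Ct^{-4}$. Now apply Lemma 1.*

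## 5 Example

Møller et al. (1998) and Waagepetersen (2004) model 126 Scots pine saplings in the unit square using the covariance $\sigma^2\exp(-r/\alpha)$. We fix the parameters at the minimum contrast estimates $\sigma=1.38$ and $\alpha=1/33$. Then $\beta=1$, $d=2$ and $V(r)\sim\kappa r$, where $\kappa=2\sigma^2/\alpha\approx125.7$. Theorem 3 and Lemma 6 give
$$\mathbb P_0(\sup Z\ge z)=\exp\big(-(B+o(1))z^{1/3}\big),\qquad B=b_2\kappa^{-2/3}\in(0.18,\,0.27).$$
Given that the peak exceeds $z$, it lies near a corner of the plot with probability tending to one, wherever the saplings stand.

On regular grids, the approximate posterior expectation of $\exp(b(\sup Z)^{1/3})$ converges to its finite exact value for every $b<B$. For $b>B$ the exact value is infinite. Apart from the borderline $b=B$, the grids therefore recover every finite expectation in this family. By Theorem 1(c), splitting one sufficiently small cell off each grid destroys convergence even for $\exp((\sup Y)_+^3)$.

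The peak width $r(z)$ equals the cell side $1/k$ when $z\approx k^3/\kappa$. This is about $2200$ for $k=65$ and about $135{,}000$ for $k=257$, the finest grid in Waagepetersen (2004). Since our results are asymptotic, these figures are only a rough guide to the intensities above which a grid stops resolving posterior peaks.
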